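# An Elementary Proof of the H-TD² Regret Bound for Distributed Taxi Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a self-contained proof of the regret bound of Rivière and Chung for H-TD², a taxi dispatch algorithm in which each vehicle runs temporal difference learning on its own estimate of a drifting reward. The proof consists of one comparison and one exponential-moment induction. It uses only the inequalities of Jensen and Hölder and the Gaussian moment generating function. We recover the published bound, with its Euclidean norm and its constant, under an explicit form of the timescale separation that the original paper requires in a remark. We also show that the inequality is false without such a separation, even at the parameter values of the original Chicago experiment, and we give a bound with one extra term that needs no separation.

## I. Introduction

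A taxi that plans from local data needs to know how far its action values are from those a dispatch center would compute. In H-TD² [1], this distance determines when the taxi asks for a centralized update. The main result of that paper, its Theorem 1, bounds the distance between the estimate $\mathbf Q^i_t$ of taxi $i$ and the Bellman solution $\mathbf Q^{\rm b}_t$:

$$
\mathbb E\|\mathbf Q^i_t-\mathbf Q^{\rm b}_t\|_2\le\frac{2\sqrt{n_q(\varepsilon+\varsigma)}}{(1-\gamma)(1-\sqrt{1-\lambda})}.\tag{1}
$$

Here $n_q$ is the number of state-action pairs, $\varepsilon$ and $\varsigma$ are the process and measurement variances, $\gamma$ is the discount factor, and $\lambda$ is the smallest eigenvalue of the taxi's total estimator gain. Remark 2 of [1] adds the requirement that $\mathbf Q^{\rm b}_t$ move slowly, without giving a threshold.

Our approach is to bound the error one entry at a time. Each entry is updated through a maximum over five actions, and that maximum costs at most a factor of five in an exponential moment. Discounting keeps these factors from accumulating, so every entry has a second moment that is bounded independently of the map.

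This paper makes two contributions:

- We prove (1) under a quantified timescale separation, with $\lambda$ a lower bound on the gain over the run. The proof needs no stochastic contraction theory, eigenvalue perturbation theorem or trace calculation. It allows the gains to depend on the history of the fleet.
- We show that neither qualification can be dropped. If (1) is read as an unconditional statement, it is false, so we do not prove it in that form. The unconditional bound that we prove has an additional drift term.

Sec. II discusses earlier work, and Sec. III sets up the model. Sec. IV contains the theorem and its complete proof. Sec. V gives the counterexamples, on which the proof does not depend.

## II. Related Work

The only earlier argument for (1) that we know is the original one [1]. It first reduces the value error to the reward error, using Banach's fixed point theorem and a discrete Gronwall lemma. It then bounds the reward error using Weyl's theorem, a convergence theorem for stochastic contracting systems, and a trace estimate. We keep its recursion for the reward error and replace the rest. Its first step treats $\mathbf Q^{\rm b}_t$ as fixed, and it uses a contraction rate that holds in the maximum norm but not in the Euclidean norm (Remark 2 below). Our proof is of similar length on the page, imports none of these theorems, and closes both gaps.

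Bounding a $Q$-learning error entrywise by an auxiliary recursion is an established technique. Wainwright [2] derives sandwich bounds from monotonicity, and Lee, Hu and He [3] use upper and lower comparison systems. Lee [4] treats the positive and negative parts of the error separately, with an upper system that maximizes over actions. Our Step 1 follows this line of work, whose bounds are stated in the maximum norm.

Replacing a maximum by a sum inside an exponential moment is the standard proof of the Gaussian maximal inequality [5, Sec. 2.5]. Doing so once per generation is the first-moment method for branching random walks [6], [7], and our Step 2 is a discounted version of it. The effect of the number of actions on maximization bias was studied by Thrun and Schwartz [8].

Our treatment of drift is the usual tracking estimate for a contraction. Learning in changing Markov decision processes is studied in [9] and, for vehicle routing, in [10]. Khodadadian [11] separates noise from drift for affine maps that contract in an inner-product norm, a property that the present iteration lacks.

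## III. Problem Description

*Notation:* Vectors are bold and are indexed by state-action pairs $x=(s,a)$. Inequalities between vectors, and the positive part $\mathbf u^+=\max(\mathbf u,0)$, are entrywise. We fix a taxi $i$ and a final time $t$, and write $\tau$ for a running time. We set $\sigma=\sqrt{\varepsilon+\varsigma}$ and assume $\sigma>0$, since otherwise all errors vanish.

*Problem Statement:* We bound $\mathbb E\|\mathbf Q^i_t-\mathbf Q^{\rm b}_t\|_2$ in the model of [1], which has the following components.

- **Map.** The set of cells $\mathcal S$ is finite. The set $\mathcal A$ consists of five actions, namely *stay* and four moves, so $n_q=5|\mathcal S|$. Action $a$ takes cell $s$ to $f(s,a)$, with $f(s,\mathrm{stay})=s$. The greedy transition operator is
$$(\mathcal F\mathbf Q)(s,a)=\max_{a'\in\mathcal A}\mathbf Q(f(s,a),a').$$

- **Reward.** The reward evolves as $\mathbf R_{\tau+1}=\mathbf R_\tau+\mathbf w_\tau$. Taxi $j$ measures $\mathbf r^j_\tau=H^j_\tau\mathbf R_\tau+\mathbf v^j_\tau$, where $H^j_\tau$ is a binary diagonal matrix.

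- **Estimator.** Taxi $i$ updates
$$\mathbf R^i_{\tau+1}=\mathbf R^i_\tau+\sum_jA^{ij}_\tau(\mathbf r^j_\tau-\mathbf R^i_\tau).$$
The gains are diagonal and nonnegative. They weight only measured entries, so $A^{ij}_\tau H^j_\tau=A^{ij}_\tau$. Their sum $\Lambda_\tau=\sum_jA^{ij}_\tau$ has diagonal entries at most one, which includes the row-stochastic gains of [1].

- **Noise.** Let $\mathbb E_\tau$ denote expectation given everything determined before the noise of time $\tau$ is drawn, including the gains $A^{ij}_\tau$. Given this history, $\mathbf w_\tau\sim\mathcal N(0,\varepsilon I)$ and the vectors $\mathbf v^j_\tau\sim\mathcal N(0,\varsigma I)$ are independent.

- **Values.** For $\gamma\in(0,1)$ and $\alpha\in(0,1]$, the Bellman solution and the local iterate are defined by
$$\mathbf Q^{\rm b}_\tau=\mathbf R_\tau+\gamma\mathcal F\mathbf Q^{\rm b}_\tau,\qquad \mathbf Q^i_{\tau+1}=\mathbf Q^i_\tau+\alpha(\mathbf R^i_\tau+\gamma\mathcal F\mathbf Q^i_\tau-\mathbf Q^i_\tau).$$

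- **Initialization.** We take $\mathbf Q^i_0=\mathbf Q^{\rm b}_0$ and $\mathbf R^i_0=\mathbf R_0$. The first condition is explicit in [1]. The second is implicit there, as its bound on the reward error has no initial-condition term.

## IV. Analysis of the Distributed Iteration

### A. Error Dynamics

Let $\mathcal G\mathbf Q=(1-\alpha)\mathbf Q+\alpha\gamma\mathcal F\mathbf Q$ and $\rho=1-\alpha(1-\gamma)$. The value equations become

$$
\mathbf Q^i_{\tau+1}=\mathcal G\mathbf Q^i_\tau+\alpha\mathbf R^i_\tau,\qquad \mathbf Q^{\rm b}_\tau=\mathcal G\mathbf Q^{\rm b}_\tau+\alpha\mathbf R_\tau.\tag{2}
$$

Like the maximum, $\mathcal G$ is monotone, subadditive and positively homogeneous. It maps the all-ones vector $\mathbf 1$ to $\rho\mathbf 1$. Hence

$$
\mathcal G\mathbf Q-\mathcal G\mathbf Q'\le\mathcal G(\mathbf Q-\mathbf Q')\le\rho\|\mathbf Q-\mathbf Q'\|_\infty\mathbf 1.\tag{3}
$$

Subtracting the reward dynamics from the estimator shows that $\mathbf e_\tau=\mathbf R^i_\tau-\mathbf R_\tau$ satisfies $\mathbf e_0=0$ and

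$$
\mathbf e_{\tau+1}=(I-\Lambda_\tau)\mathbf e_\tau+\mathbf d_\tau,\qquad \mathbf d_\tau=\sum_jA^{ij}_\tau\mathbf v^j_\tau-\mathbf w_\tau.\tag{4}
$$

Given the history, $\mathbf d_\tau(x)$ is a centered Gaussian with variance $\varepsilon+\varsigma\sum_jA^{ij}_\tau(x,x)^2\le\sigma^2$.

### B. Regret Bound

**Theorem 1.** *Let $\lambda\in(0,1]$ be a constant such that $\lambda_{\min}(\Lambda_\tau)\ge\lambda$ almost surely for all $\tau<t$. Let $\Delta=\max_{\tau<t}\mathbb E\|\mathbf Q^{\rm b}_{\tau+1}-\mathbf Q^{\rm b}_\tau\|_\infty$. Then*

$$
\mathbb E\|\mathbf Q^i_t-\mathbf Q^{\rm b}_t\|_2\le\frac{\sqrt{n_q}}{1-\gamma}\left(\frac{15\,\sigma}{8\lambda}+\frac{\Delta}{\alpha}\right).\tag{5}
$$

*In particular, (1) holds under the timescale separation*

$$
\Delta\le\frac{\alpha\sigma}{8\lambda}.\tag{6}
$$

*Proof:* Let $\bar{\mathbf Q}_{\tau+1}=\mathcal G\bar{\mathbf Q}_\tau+\alpha\mathbf R_\tau$, with $\bar{\mathbf Q}_0=\mathbf Q^{\rm b}_0$, be the iteration run on the true reward. Put $\mathbf D_\tau=\mathbf Q^i_\tau-\bar{\mathbf Q}_\tau$. We dominate $\mathbf D_\tau$ using a recursion driven by the noise alone, bound the exponential moments of that recursion, and then add the drift.

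*Step 1 (comparison):* Set $\mathbf d_\tau=0$ for $\tau<0$ and $\mathbf z_\tau=0$ for $\tau\le0$, and define

$$
\mathbf z_{\tau+1}=\mathcal G\mathbf z_\tau+\alpha\mathbf d^+_\tau,\qquad \mathbf y_\tau=\sum_{k\ge0}(1-\lambda)^k\mathbf z_{\tau-1-k}.
$$

The sum has finitely many nonzero terms. For $\tau<t$, the diagonal matrix $I-\Lambda_\tau$ has entries in $[0,1-\lambda]$, so unrolling (4) gives $\mathbf e_\tau\le\sum_{k\ge0}(1-\lambda)^k\mathbf d^+_{\tau-1-k}$. Together with (2), (3) and the sublinearity of $\mathcal G$, this yields

$$
\mathbf D_{\tau+1}\le\mathcal G\mathbf D_\tau+\alpha\mathbf e_\tau,\qquad \mathbf y_{\tau+1}\ge\mathcal G\mathbf y_\tau+\alpha\mathbf e_\tau .
$$

Since $\mathbf D_0=\mathbf y_0=0$ and $\mathcal G$ is monotone, induction gives $\mathbf D_t\le\mathbf y_t$.

*Step 2 (exponential moment):* Put

$$
\theta=2/\sigma,\qquad c=1+e^2,\qquad m=(5^\gamma c)^{1/(1-\gamma)}.
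$$

We have $\mathbb E_\tau e^{\theta\mathbf d^+_\tau(x)}\le1+\mathbb E_\tau e^{\theta\mathbf d_\tau(x)}\le c$, so Jensen's inequality gives $\mathbb E_\tau e^{\alpha\theta\mathbf d^+_\tau(x)}\le c^\alpha$.

We claim that $\mathbb Ee^{\theta\mathbf z_\tau(x)}\le m$ for all $\tau$ and $x$. This is clear for $\tau\le0$. If it holds at time $\tau$, then $\mathbb Ee^{\theta(\mathcal F\mathbf z_\tau)(x)}\le5m$, because a maximum of five exponentials is at most their sum. Conditioning on the history, which determines $\mathbf z_\tau$, and applying Hölder's inequality with weights $(1-\alpha)+\alpha\gamma\le1$, we obtain

$$
\mathbb Ee^{\theta\mathbf z_{\tau+1}(x)}\le c^\alpha\,\mathbb E\big[e^{(1-\alpha)\theta\mathbf z_\tau(x)}\,e^{\alpha\gamma\theta(\mathcal F\mathbf z_\tau)(x)}\big]\le c^\alpha m^{1-\alpha}(5m)^{\alpha\gamma}=m.
$$

This proves the claim.

The vector $\lambda\mathbf y_t$ is a convex combination of the $\mathbf z_\tau$, so Step 1 gives $\mathbb Ee^{\theta\lambda\mathbf D_t(x)}\le m$. The same argument applies to $(-\mathbf D,-\mathbf e,-\mathbf d)$, and hence $\mathbb E\cosh(\theta\lambda\mathbf D_t(x))\le m$. The function $u\mapsto\cosh\sqrt u=\sum_ku^k/(2k)!$ is convex on $[0,\infty)$ and is at least $e^{\sqrt u}/2$. By Jensen's inequality,

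$$
\theta\lambda\sqrt{\mathbb E\,\mathbf D_t(x)^2}\le\ln(2m)\le\ln(5m)=\frac{\ln(5c)}{1-\gamma}.
$$

We have $5c<42<e^{15/4}$. Squaring and summing over $x$ gives

$$
\mathbb E\|\mathbf D_t\|_2\le\sqrt{\mathbb E\|\mathbf D_t\|_2^2}\le\frac{15\,\sigma\sqrt{n_q}}{8(1-\gamma)\lambda}.\tag{7}
$$

*Step 3 (drift):* By (2), $\bar{\mathbf Q}_{\tau+1}-\mathbf Q^{\rm b}_\tau=\mathcal G\bar{\mathbf Q}_\tau-\mathcal G\mathbf Q^{\rm b}_\tau$. Thus (3) gives

$$
\|\bar{\mathbf Q}_{\tau+1}-\mathbf Q^{\rm b}_{\tau+1}\|_\infty\le\rho\|\bar{\mathbf Q}_\tau-\mathbf Q^{\rm b}_\tau\|_\infty+\|\mathbf Q^{\rm b}_{\tau+1}-\mathbf Q^{\rm b}_\tau\|_\infty .
$$

Therefore $\mathbb E\|\bar{\mathbf Q}_t-\mathbf Q^{\rm b}_t\|_2\le\sqrt{n_q}\,\Delta/(1-\rho)$, and adding (7) proves (5). Under (6), the bracket in (5) is at most $2\sigma/\lambda$. Then (1) follows from $\lambda\ge1-\sqrt{1-\lambda}$. ∎

**Remark 1.** Remark 2 of [1] asks that $\|\mathbf Q^{\rm b}_{\tau+1}-\mathbf Q^{\rm b}_\tau\|\ll(1-\gamma)(1-\sqrt{1-\lambda})$. In either norm, this implies (6) if "$\ll$" is read as "at most $\alpha\sigma/8$ times". The proof in [1] neglects the drift altogether, which amounts to identifying $\bar{\mathbf Q}_t$ with $\mathbf Q^{\rm b}_t$. That idealized statement follows from (7), for all $\varepsilon$ and $\varsigma$.

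**Remark 2.** Contraction alone does not give the Euclidean bound. If $s$ is an interior cell and $\mathbf u$ is the unit vector at $(s,\mathrm{stay})$, then $\|\mathcal G\mathbf u-\mathcal G0\|_2^2=\rho^2+4\alpha^2\gamma^2$. This always exceeds $\rho^2$, and it exceeds $2.6$ at the Gridworld values $\alpha=0.75$, $\gamma=0.9$ of [1].

Steps 1 and 2 are needed only because of this. In the maximum norm they can be replaced by the two inequalities

$$
\|\mathbf D_{\tau+1}\|_\infty\le\rho\|\mathbf D_\tau\|_\infty+\alpha\|\mathbf e_\tau\|_2,\qquad \|\mathbf e_{\tau+1}\|_2\le(1-\lambda)\|\mathbf e_\tau\|_2+\|\mathbf d_\tau\|_2,
$$

which give $\mathbb E\|\mathbf D_t\|_\infty\le\sigma\sqrt{n_q}/((1-\gamma)\lambda)$.

**Remark 3.** A taxi can bound $\Delta$ from known parameters. Subtracting consecutive Bellman equations gives $\|\mathbf Q^{\rm b}_{\tau+1}-\mathbf Q^{\rm b}_\tau\|_\infty\le\|\mathbf w_\tau\|_\infty/(1-\gamma)$. The expected maximum of $N$ centered Gaussians of variance $\varepsilon$ is at most $\sqrt{2\varepsilon\ln N}$ [5, Sec. 2.5], so

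$$
\Delta\le\frac{\sqrt{2\varepsilon\ln(2n_q)}}{1-\gamma}.\tag{8}
$$

Thus (6) holds at all times whenever $\varepsilon/\varsigma$ is small enough. Otherwise, (5) and (8) still give a computable bound.

## V. Counterexamples

### A. Drift Without Timescale Separation

Consider a taxi that measures every entry and uses only its own data, so that $H^i_\tau=A^{ii}_\tau=I$ and $\lambda=1$. On any map, let $\mathbf R_0(s,a)$ be $0$ for $a=\mathrm{stay}$ and $-L$ otherwise.

**Proposition 1.** *If $\varepsilon>0$, there exist $t$ and $L$ such that*

$$
\mathbb E\|\mathbf Q^i_t-\mathbf Q^{\rm b}_t\|_2\ge\frac{\gamma}{1-\gamma}\sqrt{\frac{n_q\,\varepsilon}{\pi\alpha(1-\gamma)}}.
$$

*Consequently, (1) fails in this example whenever*

$$
\gamma^2\varepsilon>4\pi\alpha(1-\gamma)(\varepsilon+\varsigma).\tag{9}
$$

*Proof:* We show that the system is linear for large $L$, and then bound the variance of its error from below.

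*Step 1:* Replace $\mathcal F$ in both value equations by the linear map $(P\mathbf Q)(s,a)=\mathbf Q(f(s,a),\mathrm{stay})$, and mark the resulting vectors with hats. Since $P\mathbf R_0=0$, the vectors $\hat{\mathbf Q}^i_\tau-\mathbf R_0$ and $\hat{\mathbf Q}^{\rm b}_\tau-\mathbf R_0$ do not depend on $L$. Neither does $\mathbf g_\tau=\hat{\mathbf Q}^{\rm b}_\tau-\hat{\mathbf Q}^i_\tau$.

Fix $t$ and a realization of the noise. For all large $L$, *stay* is greedy in every hatted vector up to time $t$. These vectors then solve the original equations, so they equal the unhatted ones. Fatou's lemma gives

$$
\liminf_{L\to\infty}\mathbb E\|\mathbf Q^i_t-\mathbf Q^{\rm b}_t\|_2\ge\mathbb E\|\mathbf g_t\|_2 .
$$

*Step 2:* Since $P^2=P$, we have $(I-\gamma P)^{-1}=I+\frac{\gamma}{1-\gamma}P$. Hence $\mathbf g_0=0$ and

$$
\mathbf g_{\tau+1}=(1-\alpha)\mathbf g_\tau+\alpha\gamma P\mathbf g_\tau-\alpha\mathbf e_\tau+\mathbf w_\tau+\frac{\gamma}{1-\gamma}P\mathbf w_\tau,
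$$

where $\mathbf e_0=0$ and $-\mathbf e_\tau=\mathbf w_{\tau-1}-\mathbf v^i_{\tau-1}$ for $\tau\ge1$. Each entry of $\mathbf g_t$ is therefore a linear combination of independent centered Gaussians, in which all entries of the $\mathbf w_\tau$ have nonnegative coefficients.

Fix a cell $s'$ and a time $u<t$. Consider the smallest coefficient of $\mathbf w_u(s',\mathrm{stay})$ among the entries $\mathbf g_\tau(s,a)$ with $f(s,a)=s'$. At $\tau=u+1$ it is at least $\gamma/(1-\gamma)$. These entries include $(s',\mathrm{stay})$ itself, so each later step preserves at least a fraction $1-\alpha+\alpha\gamma=\rho$ of it. It follows that, for every $x$,

$$
\operatorname{Var}\mathbf g_t(x)\ge\frac{\gamma^2\varepsilon}{(1-\gamma)^2}\sum_{k=0}^{t-1}\rho^{2k}.
$$

For large $t$, the sum strictly exceeds $1/(2\alpha(1-\gamma))$, because $1-\rho^2<2(1-\rho)$. The lower bound now follows from $\|\mathbf g_t\|_2\ge\|\mathbf g_t\|_1/\sqrt{n_q}$ and $\mathbb E|\mathbf g_t(x)|=\sqrt{2\operatorname{Var}\mathbf g_t(x)/\pi}$. Comparing it with (1) at $\lambda=1$ gives (9). ∎

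**Remark 4.** The Chicago experiment of [1] uses $\alpha=0.1$, $\gamma=0.8$ and $\varepsilon=\varsigma$. For these values, (9) reads $0.64>0.16\pi$, which is true. This concerns the model at those parameters and does not bear on the reported waiting times.

Condition (9) persists when both variances are scaled toward zero, although $\Delta$ then tends to zero by (8). For any $\varepsilon>0$, it also holds once $\alpha$ is small, while $\Delta$ does not depend on $\alpha$. A separation threshold must therefore depend on both the noise level and the learning rate, as (6) does.

### B. Gains Evaluated Only at the Final Time

The statement in [1] evaluates $\lambda_{\min}(\Lambda_t)$ at the current time. This agrees with Theorem 1 when the eigenvalue is constant in time, and in particular for exactly row-stochastic gains, where $\Lambda_\tau=I$.

If entries can go unmeasured, the current value is not enough. Let $\Lambda_\tau=0$ for $\tau<t$ and $\Lambda_t=I$. Then $\mathbf Q^i_t=\mathbf Q^{\rm b}_0$, and the Bellman equation gives $\|\mathbf R_t-\mathbf R_0\|_\infty\le2\|\mathbf Q^{\rm b}_t-\mathbf Q^{\rm b}_0\|_\infty$. Hence

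$$
\mathbb E\|\mathbf Q^i_t-\mathbf Q^{\rm b}_t\|_2\ge\sqrt{\varepsilon t/(2\pi)}.
$$

This is unbounded in $t$ for every $\varepsilon>0$, including values small enough for (6) to hold with $\lambda=1$.

## VI. Conclusion

Under a quantified timescale separation, the H-TD² regret bound follows from the monotonicity of the update and an exponential-moment induction. Without a separation the bound is false, and (5) replaces it. Our analysis covers the distributed iteration from exact initialization. Two questions remain: the sharp size of the drift term on planar maps, and the effect of centralized resets at random times.
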